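# A Short Proof of Exact Lifted Inference with Distinct Soft Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Bui, Huynh, and de Salvo Braz (2012) showed that exact inference on a unary Markov Logic predicate can be lifted even when each of $n$ objects carries its own soft evidence. Earlier proofs of the summation step either split the assignments by their number of true atoms or pass messages over auxiliary counting variables. We give a proof that does neither. Written with a shift operator, a symmetric prior has one factor per object, so the partition function follows from the distributive law. The same calculation produces a single univariate polynomial, and a telescoping sum shows that its values give all the marginals. The proof is self-contained and yields the $n$ marginals together within the $O(n^2)$ bound originally stated for one.

## 1 Introduction

Relational models such as Markov Logic Networks (MLNs) (Richardson and Domingos 2006) describe a large population with a few rules that treat its members alike. Lifted inference (Poole 2003; Milch et al. 2008) uses this uniformity to reason about whole groups of objects at once. Observations tend to spoil it: once every person has a different test score, no two people are interchangeable.

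Bui, Huynh, and de Salvo Braz (2012) overcame this difficulty for evidence on one unary predicate. Their method, Lifted Inference with Distinct Evidence (LIDE), first summarizes the evidence-free model by $n+1$ numbers $c_0,\dots,c_n$. Their main result is that these numbers suffice to find a maximum a posteriori (MAP) assignment in $O(n\log n)$ operations, and the partition function $Z$ or a marginal in $O(n^2)$.

This paper gives a simpler proof. Let $\alpha_i$ be the likelihood ratio of the evidence on object $i$. For each object in turn, add to every entry of the list $c_0,\dots,c_n$ the next entry times $\alpha_i$. Read the final list as the coefficients of a polynomial $U$. With the evidence suitably scaled,

$$Z=U(0),\qquad P(\text{the predicate is false of object } i)=\frac{U(-\alpha_i)}{U(0)}.$$

Each identity is proved by one displayed calculation. The simplification lies mainly in this summation step. We also shorten the standard renaming argument for the symmetry of the prior. For MAP we keep the known sorting argument, which is already a single inequality.

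Section 2 fixes notation and reviews earlier proofs. Section 3 treats symmetry, MAP, $Z$ and the marginals in that order. Section 4 gives an example and compares the proofs.

## 2 Background

### 2.1 Markov Logic Networks

Fix a finite domain $\mathcal D$. An **atom** is a predicate applied to logical variables and constants, and it is **ground** if it has no variables. A **world** $\omega$ gives every ground atom a value in $\{0,1\}$.

An **MLN** $M_0$ is a finite set of weighted formulas. A quantifier-free formula $g$ with weight $w$ consists of a tuple of atoms $A_g$ and a **potential** $\psi_g$ on their values, equal to $e^w$ where the formula holds and to $1$ elsewhere. We allow any nonnegative $\psi_g$, which includes hard formulas. The weight of a world is

$$W_0(\omega)=\prod_{g\in M_0}\ \prod_{\theta}\psi_g\big(\omega(A_g\theta)\big),\tag{1}$$

where $\theta$ runs over the substitutions of domain objects for the variables of $g$. Probabilities are proportional to weights. Quantifiers, equality and types are covered in the appendix.

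### 2.2 Counting Representations and Earlier Proofs

A function $F$ on $\{0,1\}^n$ is **symmetric** if reordering its arguments leaves its value unchanged. Equivalently, $F(x)=c_{|x|}$, where $|x|=x_1+\dots+x_n$. The vector $c=(c_0,\dots,c_n)$ is its **counting representation**. Such functions appear in lifted inference through counting formulas (Milch et al. 2008) and elsewhere as cardinality potentials. Niepert and Van den Broeck (2014) develop a general theory of tractability based on this kind of symmetry.

The product of $F$ with unary factors can be maximized by sorting (Gupta, Diwan, and Sarawagi 2007). For summing it, three earlier arguments are relevant.

Bui, Huynh, and de Salvo Braz (2012) split the sum according to $|x|$. Each part involves an elementary symmetric polynomial, which they obtain from power sums by Newton's identities.

Flach (2013) makes the same split and evaluates the parts by a recurrence on the number of objects, which goes back at least to Gail, Lubin, and Rubinstein (1981). He then inverts the recurrence once per object to obtain all marginals in $O(n^2)$. His statement concerns complete graphs with identical pairwise factors, but the argument applies to any symmetric $F$. It is the simplest earlier proof we know and the closest to ours.

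Tarlow et al. (2012) introduce variables for partial counts and run belief propagation on a chain or a tree. With fast Fourier transforms they reach $O(n\log^2 n)$, a better bound than the one at issue here. Van Erven and Szabó (2021) use a similar chain in the form of a hidden Markov model.

Our tools are classical. Turning a subscript into an exponent is the umbral method (Rota and Taylor 1994), and shift operators are used in this way for Bézier curves (Hosaka and Kimura 1980). Up to scaling, our update is a step of de Casteljau's algorithm for symmetric multiaffine functions (Ramshaw 1989). It is also the backward message on the chain of counts. When only one $c_k$ is nonzero, our marginal formula becomes the known alternating sum for the occupation numbers of fermions (see Giraud, Grabsch, and Texier 2018), from which the general formula could be deduced by linearity. What we add is the observation that applying the evidence to $c$ itself leaves one vector from which $Z$ and every marginal can be read, and the short proof that results.

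## 3 Lifted Inference with a Shift Operator

Let $q$ be a unary predicate of $M_0$, and let $d_1,\dots,d_n$ be the objects that $M_0$ does not name. For $x\in\{0,1\}^n$, let $F(x)$ be the total weight of the worlds in which $q(d_i)$ has value $x_i$ for every $i$. The evidence on $q(d_i)$ is a nonnegative potential $\phi_i$, so the posterior is

$$P(x)=\frac1Z\,F(x)\prod_{i=1}^n\phi_i(x_i),$$

where the normalizing constant $Z$ is assumed positive. As in the original paper, we take $\phi_i(0)>0$ and put $\alpha_i=\phi_i(1)/\phi_i(0)$ and $\Phi=\prod_i\phi_i(0)$. Write $e_k(\alpha)$ for the coefficient of $t^k$ in $\prod_i(1+\alpha_it)$.

**Main Theorem** (Bui, Huynh, and de Salvo Braz 2012). *The function $F$ is symmetric. Given its counting representation $c$ and the evidence, a maximizer of $P$ can be found in $O(n\log n)$ operations, and $Z$ and any marginal $P(x_i=0)$ in $O(n^2)$ operations. Moreover,*

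$$Z=\Phi\sum_{k=0}^nc_ke_k(\alpha),\qquad P(x_i=0)=\frac{\sum_{k=0}^nc_ke_k(\alpha^*)}{\sum_{k=0}^nc_ke_k(\alpha)},\tag{2}$$

*where $\alpha^*$ is $\alpha$ with its $i$-th entry replaced by $0$.*

The bounds count arithmetic operations and comparisons. Like the original ones, they exclude the computation of $c$, which does not involve the evidence. From Section 3.2 on, $F$ may be any nonnegative symmetric function.

### 3.1 Symmetry of the Prior

**Theorem 1.** *For every MLN $M_0$ and unary predicate $q$, the function $F$ is symmetric.*

The reason is that permuting the unnamed objects only reorders the factors in Eq. (1). The proof is written out in the appendix.

### 3.2 The Posterior in Product Form

Dividing each $\phi_i$ by $\phi_i(0)$ leaves $P$ unchanged and divides $Z$ by $\Phi$. We may therefore assume $\phi_i(0)=1$.¹ With the convention $0^0=1$, the posterior is $P(x)=W(x)/Z$, where

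$$W(x)=c_{|x|}\prod_{i=1}^n\alpha_i^{x_i}.$$

**Definition 1.** The *shift* is the linear map $S(v_0,\dots,v_n)=(v_1,\dots,v_n,0)$.

Shifting $k$ times brings $c_k$ to position $0$. Hence $c_{|x|}=(S^{x_1}\cdots S^{x_n}c)_0$, and

$$W(x)=\Big(\prod_{i=1}^n(\alpha_iS)^{x_i}\;c\Big)_0.\tag{3}$$

Each $x_i$ now occurs in one factor only, as it would if the variables were independent.

> ¹ The case $\phi_i(0)=0$ causes no difficulty. It forces $x_i=1$, so we delete object $i$ and replace $c$ by $\phi_i(1)\,(c_1,\dots,c_n)$. All such objects can be deleted together in $O(n)$ operations.

### 3.3 MAP Inference

The following argument is that of Gupta, Diwan, and Sarawagi (2007) and of the original paper.

**Proposition 1.** *Number the objects so that $\alpha_1\ge\dots\ge\alpha_n$, and choose $m\in\{0,\dots,n\}$ to maximize $c_m\alpha_1\cdots\alpha_m$. The vector with ones in exactly the first $m$ positions maximizes $P$.*

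*Proof.* If the ones of $x$ are at positions $i_1<\dots<i_k$, then $i_j\ge j$ for each $j$. Therefore

$$W(x)=c_k\alpha_{i_1}\cdots\alpha_{i_k}\le c_k\alpha_1\cdots\alpha_k\le c_m\alpha_1\cdots\alpha_m,$$

and the right side is the weight of the stated vector. $\square$

Sorting takes $O(n\log n)$ operations, and a running product finds $m$ in $O(n)$.

### 3.4 Computing $Z$

Let $I$ be the identity map, and define

$$u=\prod_{i=1}^n(I+\alpha_iS)\;c,\qquad U(t)=\sum_{k=0}^nu_kt^k.$$

Applying one factor to a vector takes $n$ multiplications and $n$ additions, so $u$ is computed in $O(n^2)$ operations.

**Theorem 2.** $Z=U(0)$.

*Proof.* By Eq. (3) and the distributive law,

$$\sum_{x\in\{0,1\}^n}W(x)=\Big(\prod_{i=1}^n(I+\alpha_iS)\;c\Big)_0=u_0.\qquad\square\tag{4}$$

### 3.5 Marginal Inference

The other coefficients of $U$ supply the marginals.

**Theorem 3.** *For every $i$, $\;P(x_i=0)=U(-\alpha_i)/U(0)$.*

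*Proof.* Let $v=\prod_{j\ne i}(I+\alpha_jS)\,c$. Replacing $\alpha_i$ by $0$ in the identity (4) removes exactly the terms with $x_i=1$, so $v_0=Z\,P(x_i=0)$. The factors commute, so $u=(I+\alpha_iS)v$. Putting $v_{n+1}=0$, we get a telescoping sum:

$$U(-\alpha_i)=\sum_{k=0}^n\Big[(-\alpha_i)^kv_k-(-\alpha_i)^{k+1}v_{k+1}\Big]=v_0.\qquad\square$$

The vector $v$ appears only in the proof and is never computed. Each evaluation of $U$ takes $O(n)$ operations, so Algorithm 1 returns $Z$ and all $n$ marginals in $O(n^2)$ operations, storing $O(n)$ numbers.

---

**Algorithm 1** Computing $Z$ and all marginals

Input: $c_0,\dots,c_n$; $\ \alpha_1,\dots,\alpha_n$; $\ \Phi$

```
1: u ← c
2: for i = 1, ..., n do
3:    for k = 0, ..., n−1 (in this order) do  u[k] ← u[k] + α[i]·u[k+1]
4: return Z = Φ·u[0]  and  P(x_i = 0) = U(−α[i]) / u[0]  for i = 1, ..., n
```

---

Finally, $\prod_i(I+\alpha_iS)=\sum_ke_k(\alpha)S^k$ by the definition of $e_k$. Thus $u_0=\sum_kc_ke_k(\alpha)$, and likewise $v_0=\sum_kc_ke_k(\alpha^*)$. Restoring the factor $\Phi$ gives Eq. (2) and completes the proof of the Main Theorem.

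## 4 Example and Comparison

Take $c=(6,1,3,1)$ and $\alpha=(4,3,2)$. Algorithm 1 produces

$$(6,1,3,1)\to(10,13,7,1)\to(49,34,10,1)\to(117,54,12,1).$$

So $U(t)=117+54t+12t^2+t^3$, which takes the values $29$, $36$ and $49$ at $-4$, $-3$ and $-2$. As a check, the eight weights are:

| $x$ | 000 | 100 | 010 | 001 | 110 | 101 | 011 | 111 |
|---|---|---|---|---|---|---|---|---|
| $W(x)$ | 6 | 4 | 3 | 2 | 36 | 24 | 18 | 24 |

They sum to $117$. Those with $x_1=0$, $x_2=0$ and $x_3=0$ sum to $29$, $36$ and $49$ respectively.

The next table lists what each proof needs once the prior is known to be symmetric.

| Proof | For $Z$ | Further steps for all marginals | Total operations |
|---|---|---|---|
| Bui, Huynh, and de Salvo Braz (2012) | Split by count, form power sums, invoke Newton's identities, recombine with $c$ | Repeat for each object | $O(n^3)$ |
| Tarlow et al. (2012), chain version | Add counting variables, check that the distribution is preserved, invoke belief propagation | Pass messages in the other direction and combine | $O(n^2)$ |
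| Flach (2013) | Split by count, define partial sums on subsets of objects, derive their recurrence, recombine with $c$ | Invert the recurrence, then build a new table and recombine for each object | $O(n^2)$ |
| This paper | Write Eq. (3) and distribute | Telescope one sum | $O(n^2)$ |

For $Z$ alone the gain over Flach's proof is modest, since our update is essentially the transpose of his. Transposing removes the split and the recombination, and makes the formula for $Z$ its own algorithm. The gain is larger for the marginals. Because $c$ is already absorbed into $u$, there is no second recurrence and no table per object.

Like Newton's identities and the inverted recurrence, the evaluation of $U(-\alpha_i)$ involves subtraction and can lose precision in floating point. Where this matters, $v_0$ can be computed by running lines 1–3 without object $i$. That uses only nonnegative numbers and still meets the original bound of $O(n^2)$ per marginal.

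## 5 Conclusion

A symmetric prior on binary variables becomes a product once the count is expressed by a shift. Distinct soft evidence can then be summed out one object at a time, and the resulting vector determines every marginal. Together with renaming and sorting, this proves the theorem behind LIDE in full, without Newton's identities or an auxiliary graphical model.

## Appendix

*Proof of Theorem 1.* Let $\pi$ be a permutation of $\{1,\dots,n\}$. Let it act on $\mathcal D$ by sending $d_i$ to $d_{\pi(i)}$ and fixing every other object. For a world $\omega$, define $\omega^\pi$ by

$$\omega^\pi\big(r(a_1,\dots,a_m)\big)=\omega\big(r(\pi a_1,\dots,\pi a_m)\big).$$

Since $\pi$ fixes the constants of $M_0$, we have $\omega^\pi(A_g\theta)=\omega(A_g(\pi\circ\theta))$. As $\theta$ runs over all substitutions, so does $\pi\circ\theta$. Hence Eq. (1) gives $W_0(\omega^\pi)=W_0(\omega)$. The map $\omega\mapsto\omega^\pi$, whose inverse is given by $\pi^{-1}$, is therefore a weight-preserving bijection from the worlds summed in $F(x_1,\dots,x_n)$ to those summed in $F(x_{\pi(1)},\dots,x_{\pi(n)})$. $\square$

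The same change of variables covers richer syntax. The truth value of a quantified formula in prenex form is an iterated maximum and minimum, over $\mathcal D$, of a function of atom values. Replacing each bound variable $y$ by $\pi y$ changes neither a maximum nor a minimum. Equality is a fixed relation that $\pi$ preserves, so it may occur among the atoms, and constraints such as $y\ne z$ can be absorbed into $\psi_g$. With several disjoint types, $d_1,\dots,d_n$ are the unnamed objects of the type that $q$ takes, and $\pi$ maps each type onto itself.
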